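# Which Probability Weightings Make Rank Dependent Utility Hard to Optimize in Decision Trees?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the search for a pure strategy that maximizes rank dependent utility (RDU) in a decision tree. Jeantet and Spanjaard proved this problem NP-hard, using a weighting function that changes with the instance. We fix the weighting function φ and classify the problem for every non-decreasing φ. If φ is neither convex nor a single step on (0,1), the problem is NP-hard under Turing reductions, even with three distinct utilities. For every other φ, it is polynomial for any fixed number of utilities. Under the Exponential Time Hypothesis, the unrestricted problem is pseudo-polynomial exactly when φ has finitely many affine pieces, and polynomial exactly when φ is in addition convex or a single step on (0,1). The lower bounds assume neither continuity nor computability of φ. The algorithms assume that φ can be evaluated in polynomial time, and reach the optimum to any prescribed number of bits.

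## Introduction

An agent who plans under risk has to compare the lotteries induced by her possible plans. If she maximizes expected utility (EU), a best plan in a decision tree is found by rolling the tree back. EU excludes many common preferences, however (Allais, 1953). The rank dependent utility model (Quiggin, 1993) admits more of them by applying a weighting function φ to decumulative probabilities. Rolling back is then no longer valid, and the difficulty of planning depends on φ in a way that is not obvious.

**Example 1** *A pessimist values a lottery by the mean of its worse half, which corresponds to φ(p) = max(2p−1, 0). An optimist uses the mean of the better half, which corresponds to φ(p) = min(2p, 1). We shall see that the pessimist can solve every decision tree in polynomial time, while the optimist faces an NP-hard problem as soon as there are three possible utilities.*

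Jeantet and Spanjaard (2008, Proposition 1) proved that finding an RDU-optimal strategy is NP-hard. Their reduction builds φ from a 3-SAT formula. The number of steps of φ and the number of utilities both grow with the formula, and the numbers involved are exponentially large. The result therefore does not say whether planning is hard for any given agent.

Later work provides exact methods for trees and influence diagrams (Jeantet and Spanjaard, 2011), and an anytime method for Markov decision processes based on a surrogate model (Mirzanejad, Bourdache, and Mouaddib, 2026). Brihaye et al. (2025) give upper bounds for approximating the cumulative prospect theory value over randomized strategies. Specific algorithms exist for quantiles (Gilbert, Weng, and Xu, 2017) and for convex weightings (Rockafellar and Uryasev, 2000; Bäuerle and Glauner, 2021). NP-hardness is known for neighbouring problems, such as skew-symmetric bilinear utility (Gilbert and Spanjaard, 2017) and multi-dimensional constraints on conditional value-at-risk (Křetínský and Meggendorfer, 2018). To our knowledge, none of these works classifies weighting functions by the complexity of finding a pure strategy.

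Table 1 gives such a classification. A *breakpoint* is a point of (0,1) near which φ is not affine, and ETH is the Exponential Time Hypothesis. We also prove strong NP-hardness whenever φ has a continuous non-zero second derivative on some interval.

| Shape of φ on (0,1) | Breakpoints | Fixed number m ≥ 3 of utilities | Any number of utilities |
|---|---|---|---|
| convex, or a step | finitely many | polynomial | polynomial |
| convex | infinitely many | polynomial | not pseudo-polynomial (ETH) |
| neither convex nor a step | finitely many | NP-hard | NP-hard, pseudo-polynomial |
| neither convex nor a step | infinitely many | NP-hard | NP-hard, not pseudo-polynomial (ETH) |

Table 1: Complexity for pure strategies. The upper bounds assume that φ can be evaluated in polynomial time.

We begin with the RDU model and the decision tree formalism. We then show that a weighting function which is neither convex nor a step can be used to test a linear equation. The lower bounds come next, followed by the algorithms and the resulting classification.

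## Rank Dependent Utility

A *weighting function* is a non-decreasing map φ: [0,1] → [0,1] with φ(0) = 0 and φ(1) = 1. Consider a lottery L whose utilities lie among $0\le u_0<\dots<u_d$. Let $G(z)$ be the probability of a utility at least z, and put $G_j=G(u_j)$. Then

$$RDU(L)=u_0+\sum_{j=1}^d (u_j-u_{j-1})\,\varphi(G_j)=\int_0^\infty \varphi(G(z))\,dz .$$

We use three notions.

- φ is a *step* on an open interval I if, for some a ∈ I, it is constant on I ∩ (0,a) and constant on I ∩ (a,1). The value φ(a) may differ from both constants.
- A *breakpoint* is a point of (0,1) that has no neighbourhood on which φ is affine. The number of breakpoints, possibly infinite, is denoted by s.
- φ is *evaluable* if, for rational p, the value φ(p) can be computed within $2^{-b}$ in time polynomial in b and the length of p.

Conditions on the shape of φ on (0,1) allow jumps at 0 and at 1.

**Example 2** *A step with values 0 and 1 gives a quantile. The functions of Example 1 have one breakpoint. For p² and √p, both used in the experiments of Jeantet and Spanjaard (2008), every point of (0,1) is a breakpoint. The same holds for the inverse-S functions of Tversky and Kahneman (1992) and Prelec (1998).*

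## Decision Tree

A decision tree has N nodes, each of which is a decision node, a chance node or a leaf. Edges leaving a chance node carry positive rational probabilities, and leaves carry non-negative rational utilities. A *strategy* selects one child at each decision node that it reaches, so all strategies are pure. It is evaluated at the root, by the RDU value of its lottery. The *path probability* of a leaf is the product of the probabilities on the path to it.

For a fixed φ, problem RDU-OPT(φ) is the following.

INSTANCE: a decision tree, and an integer b written in unary.

TASK: find a strategy whose RDU value is within $2^{-b}$ of the maximum.

The accuracy $2^{-b}$ is there because φ may take irrational values. Lower bounds for this problem also hold for exact optimization. We write RDU-OPT$_m$(φ) for the restriction to trees with at most m distinct utilities.

Let W be the least positive integer such that all utilities are at most W, and all utilities and path probabilities are multiples of 1/W. The terms *pseudo-polynomial* and *strongly NP-hard* refer to N+W+b as the size of the input. NP-hardness is meant under deterministic polynomial-time Turing reductions. Each reduction contains finitely many rational constants that depend only on φ.

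Our reductions need values of φ. They obtain them from the solver, by the usual elicitation of a certainty equivalent.

**Lemma 1** *For rational p ∈ (0,1), the value φ(p) can be computed within $2^{1-j}$ by j calls to a solver for RDU-OPT$_3$(φ). These calls have N = O(1), b = j, and W at most $2^j$ times the denominator of p.*

**Proof.** Offer the choice between a sure utility v and a lottery giving 1 with probability p and 0 otherwise. If the solver takes the lottery, then $\varphi(p)\ge v-2^{-j}$. Otherwise $\varphi(p)\le v+2^{-j}$. Perform j steps of bisection on v ∈ [0,1] and return the lower end of the final interval. ∎

All other trees in our reductions come from one construction. Its data, all rational, are:

- pairwise disjoint intervals $[x_v,y_v]\subset(0,1)$, called *zones*, with weights $w_v>0$, for v = 1,…,r;
- decisions D with masses $\pi_{Dv}\ge0$, such that $\sum_D\pi_{Dv}=y_v-x_v$ and $\pi_D=\sum_v\pi_{Dv}>0$;
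- for each D, a non-empty set of options, where each option o has a label $a_v(o)\in\{0,\dots,M-1\}$ in every zone with $\pi_{Dv}>0$.

**Lemma 2** *One can build a tree with one decision node per decision and at most r(M−1)+1 distinct utilities, in which the strategy choosing the options $o_D$ has value*

$$\sum_{v=1}^r w_v\sum_{a=1}^{M-1}\varphi\Big(x_v+\sum_{D:\,a_v(o_D)\ge a}\pi_{Dv}\Big).\tag{1}$$

**Proof.** Number the zones from right to left, and put $x_0=1$ and $y_{r+1}=0$. Let $U_1=0$ and $U_{v+1}=U_v+(M-1)w_v$. The root is a chance node. For v = 1,…,r+1, it leads with probability $x_{v-1}-y_v$ to a leaf of utility $U_v$. It leads to decision D with probability $\pi_D$. These probabilities sum to 1.

Option o of D is a chance node giving utility $U_v+w_va_v(o)$ with probability $\pi_{Dv}/\pi_D$. For $U_v+w_v(a-1)<z\le U_v+w_va$, the probability G(z) is the argument of φ in (1). Integration gives the result. ∎

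We shall often use a special case. Let $g_1,\dots,g_r$ be rational affine functions of binary variables $\xi_1,\dots,\xi_n$, with values in pairwise disjoint subintervals of (0,1). There is then a tree with at most r+1 utilities in which strategy ξ has value

$$\sum_{v=1}^r w_v\,\varphi(g_v(\xi)).\tag{2}$$

Indeed, take M = 2, $x_v=\min g_v$, $y_v=\max g_v$, and one decision for each variable that occurs. Its mass in zone v is the absolute value of its coefficient in $g_v$. Its label is $\xi_i$ if that coefficient is positive, and $1-\xi_i$ if it is negative.

## Non-Convexity and Isolation

To test an equation z = 0, we let one decumulative probability increase with z while another decreases. We want the total value to have a strict maximum at z = 0.

For an arbitrary φ, the points at which this happens may be irrational or even uncomputable, and φ may have jumps and flat parts arbitrarily near them. The following lemma uses the solver itself to find suitable rational points. Here $K^{O(1)}$ denotes a bound whose exponent is absolute and whose constant factor may depend on φ and I.

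**Lemma 3** *Let φ be neither convex nor a step on an open interval I ⊆ (0,1). Given an integer K ≥ 2 and a solver for RDU-OPT$_3$(φ), one can compute positive dyadic numbers $x^*,y^*,\alpha,\beta,w,g$ with the following properties. The intervals $[x^*-K\alpha,x^*+K\alpha]$ and $[y^*-K\beta,y^*+K\beta]$ are disjoint subsets of I, and*

$$H(z)=\varphi(x^*+\alpha z)+w\,\varphi(y^*-\beta z)$$

*satisfies H(z) ≤ H(0) − g for all integers z with 0 < |z| ≤ K.*

*The numerators and denominators are $K^{O(1)}$. The computation takes time polynomial in log K, and its calls have N, b = O(log K) and $W=K^{O(1)}$.*

**Proof.** We proceed in four steps:

(i) find two points at which parabolas bound φ from above;

(ii) deduce a window, independent of K, in which to search;

(iii) find a position at which the maximum over a grid is sensitive to a shift by one grid step;

(iv) adjust the weight until the maximizer is unique, with a margin.

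Steps (i) and (ii) only establish the existence of constants. Step (iv) is in the spirit of the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987), but it is deterministic.

*Step (i).* Let $\varphi^+(x)$ be the right limit of φ at x. The function φ⁺ is non-decreasing and upper semicontinuous, and φ ≤ φ⁺. It is not convex on I, because it either equals φ on I or is discontinuous there.

Choose $x_0<x_1<x_2$ in I with $\varphi^+(x_1)>\ell(x_1)$, where ℓ is the chord of φ⁺ between $x_0$ and $x_2$. By monotonicity, ℓ has positive slope. For small c > 0, the parabola

$$P(x)=\ell(x)+c(x-x_0)(x_2-x)$$

has P′ > 0 on $[x_0,x_2]$ and $P(x_1)<\varphi^+(x_1)$. The function φ⁺ − P vanishes at both ends of this interval, so it attains its maximum at an interior point p. Put λ = P′(p) > 0.

Since φ is not a step on I, it is non-constant on one component of I∖{p}, and so is φ⁺. Choose $y_0<y_1<y_2$ in that component with $\varphi^+(y_0)<\varphi^+(y_1)$. Let

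$$Q(y)=2\Big(\frac{y-y_0}{y_2-y_0}\Big)^n,$$

with n so large that $Q(y_1)<\varphi^+(y_1)-\varphi^+(y_0)$. Then φ⁺ − Q is larger at $y_1$ than at $y_0$ and at $y_2$. It therefore attains its maximum on $[y_0,y_2]$ at an interior point q ≠ p. Put μ = Q′(q) > 0.

Consequently there are C, r > 0 such that [p−r, p+r] and [q−r, q+r] are disjoint subsets of I and, for |t| ≤ r,

$$\varphi(p+t)\le\varphi^+(p)+\lambda t-ct^2,\qquad \varphi(q+t)\le\varphi^+(q)+\mu t+Ct^2 .$$

*Step (ii).* Choose a dyadic ε ∈ (0, 1/2] with λCε/μ ≤ c/4. Put

$$w_0=\frac{\lambda}{\mu\varepsilon},\qquad \sigma_0=p+\frac q\varepsilon,\qquad V=\varphi^+(p)+w_0\varphi^+(q),$$

$$F_w(x,\sigma)=\varphi(x)+w\,\varphi(\varepsilon(\sigma-x)).$$

Write x = p+t and $\sigma=\sigma_0+\delta$, with |t|, |δ| ≤ r. Then ε(σ−x) = q+ε(δ−t) lies in [q−r, q+r], and

$$F_{w_0}(x,\sigma)\le V+\lambda\delta-ct^2+\tfrac c4(\delta-t)^2\le V+\lambda\delta+\tfrac c2\delta^2-\tfrac c2t^2.\tag{3}$$

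If 0 < t < δ, monotonicity gives $F_{w_0}(x,\sigma)\ge V$.

Choose a closed interval X ⊆ [p−r, p+r] and a rational ρ > 0 with [p−2ρ, p+2ρ] ⊆ X. Next choose an interval $[\sigma_-,\sigma_+]$ with $\sigma_0$ in its interior. Take it so short that $\delta_\pm=\sigma_\pm-\sigma_0$ satisfy $|\delta_\pm|\le r$ and

$$\lambda\delta_-+\tfrac c2\delta_-^2<0,\qquad \lambda\delta_++\tfrac c2\delta_+^2<\tfrac c2\rho^2 .$$

We take both intervals with dyadic endpoints and with lengths that are powers of 1/2. Finally choose a dyadic $x^\circ\in X$ with $0<x^\circ-p<\delta_+$.

Let Z be the set of points $(x,\sigma)\in X\times[\sigma_-,\sigma_+]$ such that $\sigma=\sigma_-$ or |x−p| ≥ ρ. By (3) and monotonicity in σ,

$$\sup_Z F_{w_0}<V\le F_{w_0}(x^\circ,\sigma_+).$$

Since $F_w$ is 1-Lipschitz in w, there are dyadic constants $w_1>0$, $\Lambda_0$ and $\gamma_0\in(0,1]$ such that

$$F_{w_1}\le\Lambda_0\ \text{ on } Z,\qquad F_{w_1}(x^\circ,\sigma_+)\ge\Lambda_0+\gamma_0.\tag{4}$$

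*Step (iii).* Take a power of two R = Θ(K) such that K/R ≤ ρ and such that $x^\circ$, $\sigma_\pm$ and the endpoints of X are multiples of 1/R. Let $X_R$ be the set of multiples of 1/R in X.

If X has length $2^n/R$, then $X_R$ is the set of values of $\min X+(\xi_0+\sum_{i=1}^n2^{i-1}\xi_i)/R$ for binary ξ. By (2), one call to the solver thus maximizes $F_w(\cdot,\sigma)$ over $X_R$ to any chosen accuracy. With Lemma 1 we can also estimate

$$h(\sigma)=\max_{x\in X_R}F_{w_1}(x,\sigma).$$

We bisect $[\sigma_-,\sigma_+]$, maintaining numbers Λ and γ such that h ≤ Λ at the left end and h ≥ Λ+γ at the right end. By (4), we may start with $\Lambda_0$ and $\gamma_0$. At each step, estimate h at the midpoint within γ/4.

- If the estimate is at least Λ+γ/2, keep the left half and replace (Λ, γ) by (Λ, γ/4).
- Otherwise keep the right half and replace (Λ, γ) by (Λ+3γ/4, γ/4).

After at most log₂R steps the interval has length 1/R. Its right end σ then satisfies

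$$h(\sigma-1/R)\le\Lambda,\qquad h(\sigma)\ge\Lambda+\gamma,\qquad \Lambda\ge\Lambda_0,\qquad \gamma\ge\gamma_0/R^2 .$$

Put A(x) = φ(x), B(x) = φ(ε(σ−x)) and $E_w=A+wB$. For every $w\in[w_1,w_1+\gamma/2]$, the following hold on $X_R$:

$$\max E_w\ge\Lambda+\gamma,\tag{5}$$

$$E_w(x)\le\Lambda+\gamma/2\quad\text{if }|x-p|\ge\rho,\tag{6}$$

$$A(x)+wB(\tilde x)\le\Lambda+\gamma/2\quad\text{if }x<\tilde x.\tag{7}$$

Inequality (6) follows from (4) and B ≤ 1. For (7), note that $\tilde x\ge x+1/R$ implies $A(x)+w_1B(\tilde x)\le F_{w_1}(x,\sigma-1/R)\le\Lambda$.

*Step (iv).* Fix a power of two $\omega\ge w_1+1$. Put τ = γ/(2R) and g = τγ/(16ω), so that g ≤ γ/4. For each weight w that we query, let x(w) be the point returned when the solver maximizes $E_w$ within g. By (5),

$$E_w(x(w))\ge\Lambda+3\gamma/4.\tag{8}$$

Starting from $[w',w'']=[w_1,w_1+\gamma/2]$, bisect log₂R times. Each time, keep a half for which the signed difference x(w′) − x(w″) is smallest. This difference is initially less than 1, and each new value is at most half the previous one. At the end it is a multiple of 1/R that is less than 1/R. Hence x′ = x(w′) and x″ = x(w″) satisfy x′ ≤ x″, and w″ − w′ = τ. Let w = (w′+w″)/2.

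For a grid point x > x′, (7) and (8) give w′(B(x′) − B(x)) ≥ γ/4. Since $E_w=E_{w'}+\frac\tau2B$,

$$E_w(x')-E_w(x)\ge-g+\frac{\tau\gamma}{8\omega}=g .$$

For a grid point x < x″, they give A(x″) − A(x) ≥ γ/4. Since $E_w=\frac w{w''}E_{w''}+\frac\tau{2w''}A$,

$$E_w(x'')-E_w(x)\ge-g+\frac{\tau\gamma}{8\omega}=g .$$

If x′ < x″, each of these two points would be strictly better than the other. So they are equal to a point $x^*$, which is better than every other grid point by at least g.

By (6) and (8), $|x^*-p|<\rho$. Therefore $x^*+z/R\in X_R$ for all integers z with |z| ≤ K. It remains to put α = 1/R, β = ε/R and $y^*=\varepsilon(\sigma-x^*)$. The two intervals of the statement lie in [p−r, p+r] and [q−r, q+r].

The procedure makes O(log²R) calls. All weights, grid points and accuracies used are bounded dyadic numbers with denominators O(R⁵), which gives the stated bounds. ∎

## Computational Complexity

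Our first result strengthens that of Jeantet and Spanjaard by fixing both the weighting function and the number of utilities.

**Proposition 1** *If φ is neither convex nor a step on (0,1), then RDU-OPT$_3$(φ) is NP-hard.*

**Proof.** We reduce from SUBSET SUM (Karp, 1972).

INSTANCE: positive integers $c_1,\dots,c_n$ and t.

QUESTION: is there $\xi\in\{0,1\}^n$ for which $z(\xi)=\sum_ic_i\xi_i-t$ vanishes?

Apply Lemma 3 with I = (0,1) and $K=t+\sum_ic_i$. By (2), there is a tree with three utilities in which strategy ξ has value H(z(ξ)). Call the solver with an accuracy smaller than g. If the instance has a solution, the returned strategy is one, and this can be checked. ∎

The number three cannot be lowered. With two utilities it suffices, for every φ, to maximize the probability of the larger one.

We now allow any number of utilities. ETH states that 3-SAT on n variables cannot be solved in time $O(2^{\delta n})$, for some δ > 0. It implies the same statement, with another δ, for 3-colouring of graphs whose number of vertices plus edges is n (Impagliazzo, Paturi, and Zane, 2001).

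The next proof uses the standard division of an instance into k blocks (e.g., Chen et al., 2006). Its second case forces agreement by penalizing dispersion, as Mannor and Tsitsiklis (2011) do with the variance.

**Proposition 2** *Under ETH, there is an absolute constant κ > 0 with the following property. If RDU-OPT(φ) can be solved in time $O((N+W+b)^e)$ with e ≥ 1, then φ has at most κe breakpoints.*

**Proof.** Fix k ≥ 3 and suppose that s ≥ 8k. Choose 4k disjoint open intervals, each containing at least two breakpoints. On each of them φ is neither affine nor a step. Either φ is non-convex on 2k of them, or it is convex on 2k of them. In both cases we use the algorithm to decide 3-colourability.

*Non-convex case.* Introduce binary variables and the equations

$$\xi_{u1}+\xi_{u2}+\xi_{u3}=1\quad\text{for each vertex }u,$$

$$\xi_{uc}+\xi_{vc}+\xi_{uvc}=1\quad\text{for each edge }uv\text{ and colour }c .$$

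This system has at most 3n equations, and it is solvable exactly when the graph is 3-colourable. The *residual* of an equation is its left side minus 1, and lies in {−1, 0, 1, 2}.

Split the equations into at most k groups of at most h = ⌈3n/k⌉ each. Let $z_i(\xi)$ be the sum of the residuals of group i, multiplied by 1, 4, 4², … in turn. Then $|z_i|\le K=4^h$. Considering the first non-zero residual modulo 4 shows that $z_i=0$ only if all residuals of the group vanish.

Apply Lemma 3 in a separate interval for each group, obtaining functions $H_i$ and margins $g_i$. By (2), build a tree with values $\sum_iH_i(z_i(\xi))$. With an accuracy smaller than every $g_i$, the algorithm returns a solution of the system whenever there is one.

*Convex case.* In each of the 2k intervals, fix a rational zone $[x_v,y_v]$ with a breakpoint in its interior. Put

$$w_v=\frac1{\varphi(y_v)-\varphi(x_v)},\qquad f_v(t)=w_v\big(\varphi(x_v+t(y_v-x_v))-\varphi(x_v)\big).$$

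The function $f_v$ is convex and not affine, with $f_v(0)=0$ and $f_v(1)=1$. Hence there is a rational η ∈ (0,1) such that $f_v(t)\le t-\eta$ for all v and all multiples t of 1/(k−1) in (0,1).

After adding isolated vertices, split the vertices into k blocks of size h = ⌈n/k⌉. Number the colourings of each block from 0 to M−1, where $M=3^h$. Assign two zones to each block.

For each pair of blocks, create a decision with mass $(y_v-x_v)/(k-1)$ in each of their four zones. Its options are the pairs (a, a′) that properly colour the union of the two blocks. If there is no such pair, the graph is not 3-colourable. Option (a, a′) has labels a and M−1−a in the zones of the first block, and labels a′ and M−1−a′ in those of the second.

Let $t_{va}$ be the fraction of the k−1 decisions involved in zone v whose label is at least a. Up to a constant, (1) equals

$$\sum_v\sum_{a=1}^{M-1}f_v(t_{va}).$$

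The sum $\sum_at_{va}$ is the mean label in zone v, and the two mean labels of a block add up to M−1. The displayed quantity thus equals k(M−1) if all $t_{va}$ are 0 or 1. Otherwise it is at most k(M−1) − η. The first alternative says that the decisions agree on the colouring of every block, which is possible exactly when the graph is 3-colourable.

Using Lemma 1, replace each $w_v$ by a dyadic approximation within η/(8kM). This changes the value of each strategy by at most η/4. Apply Lemma 2 and run the algorithm with accuracy η/4. It returns an agreeing strategy whenever there is one.

*Running time.* In both cases, for fixed k, the total time is $n^{O(e)}2^{c_1en/k}$ with an absolute constant $c_1$. ETH therefore requires $k\le c_1e/\delta$. This holds for every k ≥ 3 with 8k ≤ s, so $s\le\max(24,\,16c_1/\delta)\,e$. ∎

When φ has a smooth curved part, the same constructions run in polynomial time.

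**Proposition 3** *If φ has a continuous non-zero second derivative on some open interval, then RDU-OPT(φ) is strongly NP-hard.*

**Proof.** On a rational compact subinterval, we have $c\le\varphi'\le1/c$ and $|\varphi''|\ge c$ for some rational c > 0. Given a graph with n vertices plus edges, place 6n disjoint zones of equal length ℓ = Θ(1/n) in this subinterval. Their endpoints can be given a common denominator O(n).

Suppose that φ″ > 0. Use the convex construction with one vertex per block, so that M = 3 and k ≤ n. Since $f_v''\ge c^2\ell$, we have $f_v(t)\le t-c^2\ell\,t(1-t)/2$. We may therefore take η = Ω(1/n²).

Suppose that φ″ < 0. Give each equation of the non-convex construction its own two zones, with centres x and y. With α = ℓ/4, put

$$H(z)=\frac{\varphi(x+\alpha z)}{\varphi(x+\alpha)-\varphi(x-\alpha)}+\frac{\varphi(y-\alpha z)}{\varphi(y+\alpha)-\varphi(y-\alpha)} .$$

Then H(1) = H(−1), and H″ ≤ −c²α on [−2,2]. It follows that H(2) ≤ H(±1) ≤ H(0) − c²α/2. Apply each such function to the residual of its equation, and take the sum in (2). A solution of the system is better than any non-solution by Ω(1/n).

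In both cases the weights are O(n). By Lemma 1, we can approximate them by dyadic numbers with polynomial denominators, so closely that no value changes by more than a quarter of the gap. A call with accuracy a quarter of the gap then decides 3-colourability. In every call, N+W+b is polynomial in n. ∎

In particular, RDU-OPT(φ) is strongly NP-hard for p², for √p and for the inverse-S functions of Example 2.

## Enumeration of Candidates

In this section φ is evaluable. Each algorithm lists candidate strategies, evaluates them within $2^{-b-2}$, and returns the best. If φ maps rationals to rationals and can be computed exactly in polynomial time, exact evaluation gives an exact optimum.

Let $u_0<\dots<u_d$ be the utilities of the tree, where we may assume d ≥ 1. Attach to each leaf a vector of $\mathbb Q^d$. Its j-th coordinate is the path probability of the leaf if its utility is at least $u_j$, and 0 otherwise.

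The set of attainable vectors $(G_1,\dots,G_d)$ is obtained from these singletons by taking unions at decision nodes and Minkowski sums at chance nodes. We split each operation into binary ones and call the result an *expression*. Rolling back maximizes any linear function over this set. It also maximizes any pair of linear functions in lexicographic order.

**Jumps at 0 and 1.** Let φ° agree with φ on (0,1) and be continuous at 0 and 1. Put

$$\Phi=\sum_{j=1}^d(u_j-u_{j-1})\,\varphi^\circ(G_j).$$

If $u_{\min}$ and $u_{\max}$ are the extreme utilities that a strategy reaches, then

$$RDU=u_0+\Phi-\varphi^\circ(0)(u_d-u_{\max})+(1-\varphi^\circ(1))(u_{\min}-u_0).\tag{9}$$

For a leaf T and a utility u, consider the strategies that reach T and reach no utility below u. If there are any, they are the strategies of a pruned tree. To obtain it, delete the leaves with utility below u, and the branches that leave the path to T at a decision node. Then repeatedly delete chance nodes that have lost a child and decision nodes that have lost all their children.

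Suppose that T is a best leaf and u the worst utility of an RDU-optimal strategy. By (9), any maximizer of Φ in the pruned tree is RDU-optimal. It is therefore enough to maximize Φ in at most N² trees.

**Proposition 4** *Let φ be evaluable. If φ is a step on (0,1), or is convex on (0,1) with finitely many breakpoints, then RDU-OPT(φ) can be solved in polynomial time.*

**Proof.** Suppose that φ is a step at a. Then Φ is a non-decreasing function of two indices: the last j with $G_j\ge a$, and the last j′ with $G_{j'}>a$. They exist because $G_0=1$, and j′ ≤ j.

For each pair (j, j′), list a strategy that maximizes $(G_j,G_{j'})$ lexicographically. Consider the pair of a Φ-optimal strategy, whose vector we denote by $G^*$. The listed strategy has either $G_{j'}\ge G_j>G_j^*\ge a$, or $G_j=G_j^*$ and $G_{j'}\ge G_{j'}^*>a$. In both cases it is Φ-optimal.

In the convex case we use the linearization behind the methods of Rockafellar and Uryasev (2000) and Bäuerle and Glauner (2021). The function φ° is the maximum of its affine pieces $\ell_0,\dots,\ell_s$, numbered from left to right. There are at most $N^s$ non-increasing maps i from {1,…,d} to {0,…,s}. For each of them, maximize

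$$\sum_j(u_j-u_{j-1})\,\ell_{i(j)}(G_j)$$

by rolling back. This sum never exceeds Φ. Since $G_j$ is non-increasing in j, for one of the maps it equals Φ at an optimal strategy. Hence one of the maximizers is Φ-optimal.

The coefficients of each piece are obtained by evaluating φ at two fixed rational points. Polynomially many bits suffice to keep the error in every sum below $2^{-b-2}$. ∎

**Extreme lotteries.** For a general convex φ°, the maximum of Φ is reached at a vertex of the convex hull of the attainable vectors. We show that there are few vertices when d is fixed.

The proof combines balanced splitting, as used for one-parameter problems by Fernández-Baca and Slutzki (1994), with the lexicographic use of Helly's theorem (Matoušek, 2002, Section 8.1). Helly's theorem states that a finite family of convex sets in $\mathbb R^d$ with empty intersection contains at most d+1 sets with empty intersection.

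**Lemma 4** *If $V\subset\mathbb R^d$ is given by an expression with n leaves, then its convex hull has at most $n^{7d}$ vertices.*

**Proof.** For $\theta\in\mathbb R^d$, let V(θ) be the element v of V that maximizes θ·v, with ties broken lexicographically. Every vertex is of this form. Each set {θ : V(θ) = v} is convex, being an intersection of open or closed half-spaces. Moreover (A+S)(θ) = A(θ)+S(θ).

Let $\nu(V_1,\dots,V_r)$ be the number of distinct tuples $(V_1(\theta),\dots,V_r(\theta))$. We first show that, for r ≥ d,

$$\nu(V_1,\dots,V_r)\le\sum_{|J|=d}\nu(V_i:i\in J).\tag{10}$$

Choose one θ for each tuple. Let $C_{i,v}$ be the convex hull of the chosen points that satisfy $V_i(\theta)=v$. This set is compact, and $V_i(\cdot)=v$ throughout it.

For a tuple $(v_1,\dots,v_r)$ that occurs, let θ* be the lexicographically smallest point of $\bigcap_iC_{i,v_i}$. Apply Helly's theorem to these r sets together with the convex set of points lexicographically smaller than θ*. It gives a set J of d indices such that θ* is also the smallest point of $\bigcap_{i\in J}C_{i,v_i}$. Thus J and $(v_i)_{i\in J}$ determine θ*, which determines the whole tuple. This proves (10).

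We now prove by induction that $\nu\le n^{7d}$ for any d expressions with at most n leaves each. This is clear for n = 1, so let n ≥ 2.

An expression V with at least two leaves has a subexpression S containing between one third and two thirds of them. We can write

$$V=(A+S)\cup B .$$

To do so, start at S with (A, B) = ({0}, ∅) and move up to the root. A sum with an operand C replaces (A, B) by (A+C, B+C). A union with C replaces it by (A, B∪C).

Each of A and B uses every leaf outside S at most once. Hence S, A and B have expressions with at most 2n/3 leaves, and V(θ) is either A(θ)+S(θ) or B(θ). For an expression with one leaf, take S = V. When B is empty, use {0} in its place for the purpose of counting.

Apply this decomposition to the d expressions. By (10) for the resulting 3d sets, and by induction,

$$\nu\le2^d\binom{3d}{d}\Big(\frac{2n}3\Big)^{7d}\le\Big(16\cdot\frac{128}{2187}\Big)^dn^{7d}\le n^{7d}.$$

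Taking d copies of V proves the lemma. ∎

**Proposition 5** *If φ is evaluable and convex on (0,1), then RDU-OPT$_m$(φ) can be solved in time $N^{O(m)}$ times a polynomial in the input length.*

**Proof.** In each pruned tree, compute the vertices for every subexpression from the leaves upwards, keeping one substrategy for each vertex. A vertex of a union is a vertex of one operand, and a vertex of a sum is a sum of vertices. Points that are not vertices are removed by linear programming. By Lemma 4, at most $N^{7(m-1)}$ points remain at each stage. Since Φ is convex, one of the vertices at the root maximizes it. ∎

**Small numbers.** The last algorithm needs no convexity. Under ETH, Proposition 2 shows that the linear growth of its exponent with s cannot be avoided.

**Proposition 6** *If φ is evaluable and s is finite, then RDU-OPT(φ) can be solved in time $(NW)^{O(s+1)}$ times a polynomial in the input length.*

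**Proof.** The breakpoints, together with 0 and 1, cut [0,1] into 2s+3 cells, each a point or an open interval. The function φ is affine on each cell. For any strategy, the indices j for which $G_j$ lies in a given cell are consecutive.

Enumerate the partitions of {1,…,d} into at most 2s+3 blocks of consecutive indices. For a given partition, the *record* of a strategy consists of three numbers for each block {j,…,j′}:

$$G_j,\qquad G_{j'},\qquad \sum_{i=j}^{j'}(u_i-u_{i-1})G_i .$$

The record is linear in G. For every subexpression, its entries are multiples of $W^{-2}$ in [0,W], so there are at most $(W^3+1)^{6s+9}$ records. Compute all attainable records from the leaves upwards, and list one strategy for each.

Consider the partition induced by an optimal strategy, and the listed strategy with the same record. By monotonicity of G, the first two numbers of a block place all its $G_i$ in the same cell as for the optimal strategy. The third then determines the contribution of the block to RDU. The listed strategy is therefore optimal. ∎

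## Classification

**Theorem 1** *Let φ be any weighting function.*

1. *Assume P ≠ NP and fix m ≥ 3. Then RDU-OPT$_m$(φ) is solvable in polynomial time if and only if φ is evaluable and is convex or a step on (0,1).*
2. *Assume ETH. Then RDU-OPT(φ) is solvable in polynomial time if and only if φ is evaluable, has finitely many breakpoints, and is convex or a step on (0,1).*
3. *Assume ETH and let φ be evaluable. Then RDU-OPT(φ) is solvable in pseudo-polynomial time if and only if φ has finitely many breakpoints.*

*If φ is twice continuously differentiable outside a finite set, then P ≠ NP can replace ETH in statements 2 and 3.*

**Proof.** Sufficiency is given by Propositions 4, 5 and 6. Conversely, a polynomial algorithm makes φ evaluable by Lemma 1. The conditions on the shape of φ are necessary by Propositions 1 and 2, since ETH implies P ≠ NP. Finally, let φ be twice continuously differentiable outside a finite set. If it has infinitely many breakpoints, then φ″ ≠ 0 on some interval, and Proposition 3 applies. ∎

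For general φ, statement 2 cannot be turned into a dichotomy between polynomial and NP-hard cases unless ETH fails.

**Example 3** *Let φ interpolate p² linearly between the points 0, 1 and $2^{-2^i}$ for i ≥ 0. It is convex and evaluable, with infinitely many breakpoints. In an instance of length n, every positive $G_j$ is at least $2^{-n}$. We may therefore discard the interpolation points with i > ⌈log₂ n⌉ without changing the value of any strategy. The algorithm of Proposition 4 then takes time $n^{O(\log n)}$. Under ETH, RDU-OPT(φ) is thus neither NP-hard nor, by Proposition 2, polynomial.*

## Conclusion

The NP-hardness found by Jeantet and Spanjaard does not depend on a specially built weighting function. It holds with three utilities for every fixed φ that is neither convex nor a step on (0,1). For evaluable φ, convexity makes the problem polynomial when the number of utilities is fixed, and finitely many breakpoints make it pseudo-polynomial. Under the hypotheses of Theorem 1, these conditions and the step case account for all tractable cases.

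The exponents remain to be sharpened. In particular, the constant 7 in Lemma 4 has not been optimized. A tight bound would show how many distinct utilities the enumeration of extreme lotteries can handle in the worst case.
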